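\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=\arabic*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\M{\mathcal{M}}
\def\K{\mathcal{K}}
\def\cA{\mathcal{A}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\cY{\mathcal{Y}}
\def\m{\mathfrak{m}}
\def\slo{\underline{\sigma}}
\def\shi{\overline{\sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Riemannian Gradient Descent with Random Initialization Recovers a Low-rank Matrix in $\Theta(\sqrt{\log n}+\log\frac1\epsilon)$ Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

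\begin{abstract}
We study Riemannian gradient descent for the least squares loss on the manifold of $n\times n$ positive semidefinite matrices of fixed rank. Hou, Li and Zhang showed that a random initialization reaches accuracy $\epsilon$ in $\mathcal O(\log n+\log\frac1\epsilon)$ iterations, provided that the stepsize is small, the ground truth has distinct eigenvalues, and the trajectory satisfies three unproved assumptions. We remove all of these conditions and determine the true iteration count, which is sublogarithmic in $n$. For every stepsize $\alpha\in(0,1)$ the method converges to the ground truth almost surely, and with probability $1-\delta$ it needs $\mathcal O(\sqrt{\log(n/\delta)}+\log\frac1\epsilon)$ iterations. We also prove a matching lower bound and find both leading constants: with $\lambda=-\log(1-\alpha)$, the count is $\sqrt{\lambda^{-1}\log n}+\lambda^{-1}\log\frac1\epsilon$ up to an error of order $(\log n)^{1/4}$. The gradient flow behaves differently and needs time $\log\log n+\log\frac1\epsilon+\mathcal O(1)$. The proofs rest on a geometric property of the iteration: near the spurious critical points it expands volume superexponentially.
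\end{abstract}

\section{Introduction}

Riemannian gradient descent is a standard method for low-rank matrix completion and sensing \cite{Van,WCCL}. Its guarantees usually require an initial point computed from the data, although a random initial point works well in practice. To explain this, Hou, Li and Zhang \cite{HLZ} studied the population problem shared by these applications,
\begin{equation}\label{eq:prob}
\min_{Z\in\M_r}\ \tfrac12\|Z-X\|_F^2,\qquad \M_r=\{Z\in\F^{n\times n}: Z\succeq0,\ \operatorname{rank}Z=r\},
\end{equation}
where $\F=\R$ or $\C$ and $X\in\M_r$ is the ground truth. The obstacle is that $\M_r$ is not closed. The iterates can converge to \emph{spurious critical points} of lower rank, obtained by deleting some eigencomponents of $X$.

The main theorem of \cite{HLZ} states that, under assumptions on the trajectory, $\mathcal O(\log n+\log\frac1\epsilon)$ iterations suffice with high probability. The term $\log n$ is what one expects at a strict saddle, where an initial correlation of order $n^{-1/2}$ grows by a constant factor per step. This leaves two questions. Does fast convergence hold without the assumptions? And is $\log n$ the right order? We show that the answers are yes and no. As in \cite{HLZ}, the rank and the nonzero eigenvalues of $X$ are fixed while $n$ grows.

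\medskip
\noindent\textbf{Theorem} \textit{(Informal version of Theorem \ref{thm:main}). For every $X\in\M_r$ and every stepsize $\alpha\in(0,1)$, randomly initialized Riemannian gradient descent converges to $X$ almost surely. With probability $1-\frac1{\mathrm{poly}(n)}$ it reaches accuracy $\epsilon$ in $\mathcal O(\sqrt{\log n}+\log\frac1\epsilon)$ iterations.}

\medskip
\noindent\textbf{Theorem} \textit{(Informal version of Theorems \ref{thm:sharp} and \ref{thm:flow}). Let $\lambda=-\log(1-\alpha)$. With probability tending to one, the number of iterations equals
\[
(1+o(1))\sqrt{\frac{\log n}{\lambda}}+\frac1\lambda\log\frac1\epsilon ,
\]
and the gradient flow needs time $\log\log n+\log\frac1\epsilon+\mathcal O(1)$.}

\subsection{Comparison and challenges}

\noindent\textbf{Assumptions on the trajectory.} The closest result is \cite[Theorem 2.1]{HLZ}. It requires distinct eigenvalues and a small stepsize. It also assumes that the iteration is well approximated by the gradient flow, that the eigenvalues of the iterates stay separated, and that the overlaps between the eigenvectors of the iterates and those of $X$ obey certain uniform bounds. We treat the same problem and the same initialization with none of these conditions.

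\medskip
\noindent\textbf{Spurious critical points.} In a sequel \cite{HLZ2}, the same authors conjectured that the initial points attracted to spurious critical points form a null set. They confirmed this for the points of rank $r-1$, for the gradient flow and for gradient descent with a varying stepsize. Theorem \ref{thm:main} gives almost sure escape for \eqref{eq:prob} at all ranks and with a constant stepsize. Levin, Kileel and Boumal \cite{LKB} study such limit points for general losses and avoid them by changing the algorithm.

\medskip
\noindent\textbf{Convergence rate.} A term $\log n$ also appears in the bounds for randomly initialized phase retrieval \cite{CCFM} and for the recent recursive direction--magnitude method \cite{WZLH}. Scaled gradient descent has been analyzed from a random start in \cite{Jia}, and from a start computed from $X$ in \cite{LZMH}, where it converges quadratically. These works concern other algorithms, and several of them track the dependence on the rank and the condition number, which we do not. For randomly initialized Riemannian gradient descent on \eqref{eq:prob}, we know of no earlier upper bound of order $o(\log n)$ and of no matching lower bound.

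\medskip
\noindent\textbf{Rank one versus rank $r$.} For $r=1$ the dynamics involves one angle and one eigenvalue. For $r\ge2$, some eigenvalues of the iterate can be of order one while others lie on several much smaller scales. The retraction is then far from its linearization, however small the stepsize is. We therefore work with the exact discrete map throughout.

\subsection{Insights and discussions}

\noindent\textbf{Where the square root comes from.} Here is the heuristic for $r=1$. While the iterate is almost orthogonal to $X$, its norm decays like $e^{-\lambda k}$. A tangent step of given length rotates a small matrix more than a large one, so step $k$ multiplies the correlation with $X$ by about $e^{\lambda k}$. After $k$ steps the correlation is about $n^{-1/2}e^{\lambda k^2/2}$, which is of order one when $k=\sqrt{\lambda^{-1}\log n}$.

\medskip
\noindent\textbf{Volumes instead of angles.} For general $r$ we do not follow individual correlations. We show that the Jacobian of the iteration is at least a constant divided by the norm of the gradient, at all but a bounded number of the steps taken away from $X$. Since the iterates remain in a set of finite volume, few initial points can be slow. Pulling back small sets is the usual way to prove saddle avoidance \cite{Lee}, and a footnote in \cite{HLZ} mentions a pull-back of volumes in an earlier version of that paper. The new ingredients here are the Jacobian estimate and the bound on the number of steps at which it degenerates.

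\subsection{Organization of this paper}
Section \ref{sec:main} states the main results and outlines the proof. Section \ref{sec:global} proves the first result and Section \ref{sec:sharp} proves the other two. Section \ref{sec:concl} concludes. Appendix \ref{app:setting} describes the manifold setting, Appendix \ref{app:proofs} proves the lemmas of Section \ref{sec:global}, and Appendix \ref{app:aux} states the facts we use from semialgebraic geometry.

\section{Main results}\label{sec:main}

\subsection{Preliminaries}

\noindent\textbf{Notations.} We assume $n\ge2r$ and put $\gamma=\dim_\R\F\in\{1,2\}$. The adjoint is $(\cdot)^*$, the column space is $\Col(\cdot)$, and $\|\cdot\|$ is the Euclidean or operator norm. The nonzero eigenvalues of $X$ are $d_1\ge\dots\ge d_r>0$, and $D=\diag(d_1,\dots,d_r)$. The stepsize is $\alpha\in(0,1)$, and
\[
\beta=1-\alpha,\qquad \lambda=\log(1/\beta),\qquad T_n=\sqrt{\lambda^{-1}\log n}.
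\]
Constants $c,C>0$ may change from line to line. They depend only on $\F$, $r$, $D$, $\alpha$ and the numbers $\slo,\shi$ below, and never on $n$, $\epsilon$ or $\delta$.

\medskip
\noindent\textbf{The optimization technique.} For $Z\in\M_r$, let $P$ be the orthogonal projector onto $\Col(Z)$ and let $P^\perp=I-P$. The projection of a Hermitian matrix onto the tangent space is $P_{T_Z}(W)=W-P^\perp WP^\perp$. The iteration is
\begin{equation}\label{eq:pgd}
Z_{k+1}=\Phi(Z_k),\qquad \Phi(Z)=\mathcal R\big(Z-\alpha P_{T_Z}(Z-X)\big),
\end{equation}
where the retraction $\mathcal R$ returns the nearest point of $\M_r$ in the Frobenius norm. This point exists and is unique at every step (Appendix \ref{app:setting}). It equals the truncated singular value decomposition whenever the latter is positive semidefinite, which is the case analyzed in \cite{HLZ}. We write
\[
k_\epsilon=\min\{k:\|Z_k-X\|_F\le\epsilon\|X\|_F\}.
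\]

\noindent\textbf{The initialization.} We use the general random distribution of \cite{HLZ}. Fix $0\le\slo<\shi$ and let $Z_0=V_0\Sigma V_0^*$. Here $V_0$ is uniform among $n\times r$ matrices over $\F$ with orthonormal columns, and $\Sigma$ is an independent diagonal matrix with i.i.d.\ entries uniform on $[\slo,\shi]$.

\subsection{Statement of main results}

\noindent\textbf{Main result 1: Unconditional global convergence.}

\begin{theorem}\label{thm:main}
Let $X\in\M_r$ and $\alpha\in(0,1)$, and let $\{Z_k\}$ be generated by \eqref{eq:pgd} from the general random distribution.
\begin{enumerate}
\item For every $\delta\in(0,\frac12)$, with probability at least $1-\delta$,
\[
k_\epsilon\le C\sqrt{\log\frac n\delta}+\frac1\lambda\log\frac1\epsilon\qquad\text{for all }\epsilon\in(0,\tfrac12].
\]
\item With probability one, $Z_k\to X$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Main result 2: The exact iteration count.} The order $\sqrt{\log n}$ is attained, and its coefficient does not depend on the rank or on the spectrum of $X$.

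\begin{theorem}\label{thm:sharp}
In the setting of Theorem \ref{thm:main}, let $\slo>0$. For every $\delta\in(0,\frac12)$, with probability at least $1-\delta-Cn^{-10}$, we have for all $\epsilon\in(0,\frac12]$
\[
-C\ \le\ k_\epsilon-\sqrt{\frac{\log n}\lambda}-\frac1\lambda\log\frac1\epsilon\ \le\ C\Big((\log n)^{1/4}+\sqrt{\log\tfrac1\delta}\Big).
\]
\end{theorem}

\noindent\textbf{Main result 3: The gradient flow.} For $r=1$, \cite[Theorem 2.2]{HLZ} bounds the time needed by the flow by $\mathcal O(\log n+\log\frac1\epsilon)$. We determine this time up to an additive constant, at every rank.

\begin{theorem}\label{thm:flow}
Let $X\in\M_r$, and let $Z(t)$ solve $\dot Z=-P_{T_Z}(Z-X)$ from the general random distribution with $\slo>0$. Let $t_\epsilon$ be the first time at which $\|Z(t)-X\|_F\le\epsilon\|X\|_F$. With probability at least $1-Cn^{-10}$,
\[
\big|t_\epsilon-\log\log n-\log\tfrac1\epsilon\big|\le C\qquad\text{for all }\epsilon\in(0,\tfrac12].
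\]
\end{theorem}

\subsection{Sketch of proof}

\noindent\textbf{Reduction to fixed dimension.} The trajectory lives in a space of dimension $2r$. There, $n$ enters only through the density of the initial point, which is polynomial in $n$.

\medskip
\noindent\textbf{Expansion near spurious critical points.} By a {\L}ojasiewicz inequality, the product of $k$ gradient norms along a trajectory is at most $Ce^{-ck^2}$. If the Jacobian were always at least a constant over the gradient norm, the initial points that are still far from $X$ after $k$ steps would have volume at most $Ce^{-ck^2}$.

\medskip
\noindent\textbf{Boundedly many degenerate steps.} A step with a degenerate Jacobian replaces a volume bound $v$ by $Cv^\omega$ for some $\omega<1$, so we can afford only a bounded number of such steps. We obtain this bound by comparing the small eigenvalues of $Z$ with those of $P^\perp XP^\perp$. The latter decay strictly faster, so the two families cross a bounded number of times. Once no crossing has occurred for a while, the matrices that govern the Jacobian are close to invertible triangular ones.

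\section{Riemannian global analysis and proof of Theorem \ref{thm:main}}\label{sec:global}

\subsection{Key intermediate steps for Theorem \ref{thm:main}}

Let $\M$ be the manifold of positive semidefinite $2r\times2r$ matrices of rank $r$. A point of $\M$ is an $r$-dimensional subspace together with a positive definite operator on it. Let $\m$ be the measure under which the subspace is uniformly distributed and the operator has Lebesgue measure.

\begin{theorem}[Initial law]\label{thm:init}
There are a random isometry $\iota:\F^{2r}\to\F^n$ and a random $\hat Z_0\in\M$ with $X=\iota\diag(D,0)\iota^*$ and $Z_0=\iota\hat Z_0\iota^*$, such that for all Borel sets $\cA\subset\M$ and all $\delta\in(0,1)$,
\[
\Prob(\hat Z_0\in\cA)\le\delta+C\delta^{-\gamma r^2}n^{\gamma r^2/2}\,\m(\cA).
\]
\end{theorem}

Both \eqref{eq:pgd} and the flow commute with $\iota$. From now on we therefore work on $\M$, drop the hat, and write
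\[
X=\diag(D,0)=LL^*,\qquad L=\begin{pmatrix}D^{1/2}\\0\end{pmatrix}.
\]
For $Z\in\M$ put
\[
\rho=\|Z-X\|_F,\qquad g=\|P_{T_Z}(Z-X)\|_F,
\]
and let $J(Z)\ge0$ be the Jacobian of $\Phi$ with respect to $\m$. An index $k$ marks the value of a quantity at $Z_k$, and an index $+$ marks its value at $Z_+=\Phi(Z)$. The set
\[
\K=\{Z\in\M:\rho\le\|X\|_F+\sqrt r\,\shi\}
\]
contains $Z_0$ and has finite measure. It satisfies $\Phi(\K)\subset\K$, because $\rho$ does not increase (Lemma \ref{lem:step}).

\begin{theorem}[Volume expansion]\label{thm:expand}
There are constants $c_0>0$ and $\ell_0\in\mathbb N$ such that every trajectory in $\K$ has at most $\ell_0$ times $k$ with $\rho_k>d_r/2$ and $J(Z_k)\,g_k<c_0$.
\end{theorem}

\begin{theorem}[Slow initial points]\label{thm:slow}
The set $\cS_k=\{Z\in\K:\|\Phi^k(Z)-X\|_F>d_r/2\}$ satisfies $\m(\cS_k)\le Ce^{-ck^2}$ for all $k\ge0$.
\end{theorem}

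These three theorems are proved in Section \ref{sec:three}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
By Theorems \ref{thm:init} and \ref{thm:slow},
\[
\Prob(\rho_k>d_r/2)\le\delta/2+C\delta^{-\gamma r^2}n^{\gamma r^2/2}e^{-ck^2}.
\]
This is at most $\delta$ for some $k\le C\sqrt{\log(n/\delta)}$. If $\rho_k\le d_r/2$, then $\rho_{k+\ell}\le C\beta^\ell$ for all $\ell\ge0$ by Lemma \ref{lem:step}(3). This proves 1), and 2) follows by letting $\delta\to0$.
\end{proof}

\subsection{Basic convergence guarantees}

Put $N=P^\perp XP^\perp$, so that $P_{T_Z}(Z-X)=Z+N-X$ and $\rho^2=g^2+\|N\|_F^2$. The matrix to be retracted is
\begin{equation}\label{eq:Y}
Y=\beta Z+\alpha X-\alpha N,\qquad\text{with}\quad PY=\beta Z+\alpha PX,\quad P^\perp Y=\alpha P^\perp XP.
\end{equation}
By Appendix \ref{app:setting}, $Y$ has exactly $r$ positive eigenvalues and $Z_+$ is its positive part. We use four lists of eigenvalues:
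\[
\begin{array}{ll}
\sigma_1\ge\dots\ge\sigma_r>0 & \text{of $Z$ on $\Col(Z)$},\\
\mu_1\ge\dots\ge\mu_r>0 & \text{of $Y$ on $\Col(Z_+)$, so that }\mu_i=\sigma_i^+,\\
0\le x_1\le\dots\le x_r & \text{of $N$ on $\ker Z$},\\
0\le\nu_1\le\dots\le\nu_r & \text{of $-Y$ on $\ker Z_+$}.
\end{array}
\]

\begin{lemma}[One step]\label{lem:step}
For every $Z\in\M$:
\begin{enumerate}
\item $\mu_i\ge\beta\sigma_i$, $\ \nu_j\le\alpha\min(x_j,g)$, and $\tr(X-Z_+)\ge\beta\tr(X-Z)$.
\item $\|Z_+-Z\|_F\le\alpha g$ and $\rho_+^2\le\rho^2-\alpha g^2$.
\item $\|N\|_F\le\rho^2/d_r$. If $\rho\le d_r/2$, then $\|\Phi^\ell(Z)-X\|_F\le e^{1/\beta}\beta^\ell\rho$ for all $\ell\ge0$.
\end{enumerate}
\end{lemma}

Like \cite{SU,HLZ}, we use a {\L}ojasiewicz inequality. The following form also holds near the spurious critical points.

\begin{lemma}[{\L}ojasiewicz inequality]\label{lem:loj}
There is a finite set $\mathcal V\subset\R$ with $\dist(\rho^2,\mathcal V)\le Cg^2$ on $\M$. Consequently, along any trajectory in $\K$, at most $C\log(2+1/h)$ times have $g_k>h$, and the product of $g_k$ over any $\ell$ distinct times is at most $C^\ell e^{-c\ell^2}$.
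\end{lemma}

\subsection{Geometry near the spurious critical points}

Let $U=(u_1,\dots,u_r)$ have orthonormal columns with $YU=UM$, where $M=\diag(\mu_1,\dots,\mu_r)$. Put
\[
V=PU,\qquad K=(K_1,\dots,K_r)=P^\perp U,\qquad Q=P^\perp L .
\]
Then $N=QQ^*$, and $x_1,\dots,x_r$ are the eigenvalues of $Q^*Q$. Let $\cY_j\subset\F^r$ be the span of eigenvectors of $Q^*Q$ for $x_1,\dots,x_j$, with $\cY_0=\{0\}$. By part 1) of the next lemma, $V$ is a bijection from $\F^r$ onto $\Col(Z)$. We can thus define $r\times r$ matrices $A=(a_1,\dots,a_r)$, $B=(b_1,\dots,b_r)$ and $\Gamma$ by
\begin{equation}\label{eq:AB}
A=L^*VM^{-1/2},\qquad PL=VM^{1/2}B^*,\qquad \Gamma=I-\alpha AB^*.
\end{equation}
These matrices stay bounded even when $Z$ approaches a matrix of lower rank.

\begin{lemma}\label{lem:frame}
For every $Z\in\M$:
\begin{enumerate}
\item $K^*K\preceq\frac12I\preceq V^*V$.
\item $\alpha\|a_i\|^2\le1$, $\ \alpha\|B\|^2\le1$, $\ \beta\|Z^{1/2}u_i\|^2\le\mu_i$, and $\alpha Qa_i=\sqrt{\mu_i}\,K_i$.
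\item $L=UM^{1/2}B^*+Q\Gamma$, and $\frac12\|Q\Gamma y\|^2\le\|Q_+y\|^2\le\|Q\Gamma y\|^2$ for all $y\in\F^r$.
\item $\|y\|^2-\|\Gamma y\|^2=\alpha\|B^*y\|^2+\alpha\beta\|Z^{1/2}UM^{-1/2}B^*y\|^2$ for all $y\in\F^r$. In particular $\|\Gamma\|\le1$ and $x_j^+\le x_j$.
\end{enumerate}
\end{lemma}

The next lemma describes the points with small gradient (compare the spurious regions of \cite{HLZ}). The limit $L\Pi L^*$ is a spurious critical point if $s<r$, and equals $X$ if $s=r$.

\begin{lemma}\label{lem:limit}
Consider a sequence in $\K$ with $g\to0$. Along a subsequence, there is an orthogonal projector $\Pi$ on $\F^r$, of some rank $s$ and commuting with $D$, such that:
\begin{enumerate}
\item $Z$, $Y$ and $Z_+$ tend to $L\Pi L^*$, and $Q\to L(I-\Pi)$.
\item $\sigma_i$ and $\mu_i$ tend to $0$ for $i>s$, and $x_j\to0$ for $j\le s$. The other $\sigma_i,\mu_i,x_j$ have limits at least $d_r$.
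\item For $i\le s$, we have $K_i\to0$, and $a_i,b_i$ have a common limit. These $s$ limits form an orthonormal basis of $\Col(\Pi)$.
\end{enumerate}
\end{lemma}

In one step, an eigenvalue of $Z$ is multiplied by at least $\beta$. The small eigenvalues of $N$ shrink strictly faster.

\begin{lemma}\label{lem:decay}
There is $\eta\in(0,1)$ such that, for $Z\in\K$ with $g,g_+\le\eta$ and $x_j\le d_r/2$, we have $x_j^+\le(1-\eta)\beta x_j$.
\end{lemma}

\subsection{Technical lemmas}

On the space of linear maps $\Xi:\F^r\to\ker Z$, define the real-linear operator
\begin{equation}\label{eq:L}
\cL(\Xi)=\alpha\sum_{i=1}^r(\mu_iI+\alpha N)^{-1}\big(\mu_i\,\Xi a_i-\sqrt{\mu_i}\,Q\,\Xi^*K_i\big)b_i^*,
\end{equation}
and put $\Delta(Z)=|\det(I-\cL)|$. Determinants of operators on matrix spaces are taken over $\R$. Note that
\begin{equation}\label{eq:mixed}
\big\|\sqrt{\mu_i}\,(\mu_iI+\alpha N)^{-1}Q\big\|=\max_j\frac{\sqrt{\mu_ix_j}}{\mu_i+\alpha x_j}\le C.
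\end{equation}
Together with Lemma \ref{lem:frame}, this gives $\|\cL\|\le C\|B\|$.

\begin{lemma}[Jacobian]\label{lem:jac}
For every $Z\in\M$,
\[
J(Z)\ge c\,\Delta(Z)\prod_{i,j=1}^r\Big(\frac{\mu_i+\alpha x_j}{\mu_i+\nu_j}\Big)^{\gamma},
\]
and each factor of the product is at least $1$.
\end{lemma}

The following lemma is the core of the analysis.

\begin{lemma}[Few degenerate steps]\label{lem:nondeg}
Along every trajectory in $\K$, we have $\Delta(Z_k)\ge c$ for all but at most $C$ times $k$.
\end{lemma}

\begin{lemma}[Pull-back]\label{lem:pull}
There is $\omega\in(0,1)$ such that, for every semialgebraic set $\cA\subset\K$:
\begin{enumerate}
\item If $\prod_{t<\ell}J(\Phi^tZ)\ge h>0$ for all $Z\in\cA$, then $\m(\cA)\le C^\ell h^{-1}\m(\Phi^\ell\cA)$.
\item $\m(\cA)\le C\,\m(\Phi\cA)^\omega$.
\end{enumerate}
\end{lemma}

\subsection{Proofs of Theorems \ref{thm:init}--\ref{thm:slow}}\label{sec:three}

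\begin{proof}[\textbf{Proof of Theorem \ref{thm:init}}]
Choose coordinates on $\F^n$ with $X=\diag(D,0)$. Let $G_1\in\F^{r\times r}$ and $G_2\in\F^{(n-r)\times r}$ have i.i.d.\ entries with density proportional to $e^{-|z|^2/2}$, and let $G=\binom{G_1}{G_2}$. We may take $V_0=G(G^*G)^{-1/2}O$, where $O$ is an independent Haar distributed orthogonal or unitary matrix. Put $\Omega=G_2^*G_2$ and $\iota=\diag(I,G_2\Omega^{-1/2})$. Then $X$ and $Z_0$ have the stated form, and $\Col(\hat Z_0)=\Col\binom TI$ with $T=G_1\Omega^{-1/2}$.

Given $G_2$, the density of $T$ is $c\,(\det\Omega)^{\gamma r/2}\exp(-\frac12\tr(T^*T\Omega))$. We average over $G_2$ and substitute $G_2\mapsto G_2(I+T^*T)^{-1/2}$ in the Gaussian integral. The density of $T$ is then
\[
c\,\det(I+T^*T)^{-\gamma n/2}\;\mathbb E(\det\Omega)^{\gamma r/2}\ \le\ Cn^{\gamma r^2/2}\det(I+T^*T)^{-\gamma r},
\]
since $n\ge2r$ and $\det\Omega\le\|G_2\|_F^{2r}$. By \eqref{eq:chart}, $\Col(\hat Z_0)$ has density at most $Cn^{\gamma r^2/2}$ with respect to the uniform distribution.

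Given $G$, the operator $\hat Z_0$ has matrix $O\Sigma O^*$ in a fixed orthonormal basis of its column space. By Weyl's integration formula, this matrix has Lebesgue density at most $C\prod_{i<j}|\sigma_i-\sigma_j|^{-\gamma}$. Outside an event of probability $\delta$, all the gaps $|\sigma_i-\sigma_j|$ are at least $c\delta$, and there the density is at most $C\delta^{-\gamma r^2}$. Multiplying the two bounds gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:expand}}]
Put $\eta_0=d_r/(8\sqrt r)$. Since $\sqrt r\,x_r\ge\|N\|_F\ge\rho-g$,
\begin{equation}\label{eq:xr}
\rho>d_r/2\ \text{ and }\ g\le\eta_0\quad\Longrightarrow\quad x_r\ge2\eta_0.
\end{equation}
By Lemmas \ref{lem:loj} and \ref{lem:nondeg}, we have $g\le\eta_0$ and $\Delta\ge c$ at all but a bounded number of times. Consider such a time with $\rho>d_r/2$. The matrix $Z+N$ is within distance $g$ of $X$, so its $(r+1)$-st largest eigenvalue is at most $g$. That eigenvalue is at least $\min(\sigma_r,x_r)$, and $x_r>g$, so $\sigma_r\le g$. Lemma \ref{lem:step} now gives $\mu_r+\nu_r\le3g$. Keeping only the factor $i=j=r$ in Lemma \ref{lem:jac}, we obtain $Jg\ge c_0$.
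\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:slow}}]
Call a time $t$ \emph{exceptional} if $J(Z_t)g_t<c_0$, and \emph{ordinary} otherwise. A trajectory starting in $\cS_k$ has $\rho_t>d_r/2$ for $t\le k$, so at most $\ell_0$ of the times $t<k$ are exceptional. Partition $\cS_k$ according to the set of these times. This gives at most $(k+1)^{\ell_0}$ semialgebraic pieces. Fix a piece $\cA$ and put $v_t=\m(\Phi^t\cA)\le\m(\K)$.

If the times $t,\dots,t+\ell-1$ are ordinary, Lemmas \ref{lem:loj} and \ref{lem:pull}(1) give
\begin{equation}\label{eq:run}
v_t\le C^\ell e^{-c\ell^2}v_{t+\ell}\le C'e^{-c\ell^2/2}v_{t+\ell}.
\end{equation}
If $t$ is exceptional, Lemma \ref{lem:pull}(2) gives $v_t\le Cv_{t+1}^\omega$.

We may assume $k\ge2\ell_0+1$. The ordinary times form at most $\ell_0+1$ runs, and one run has length at least $(k-\ell_0)/(\ell_0+1)$. At its first time $t$, \eqref{eq:run} gives $v_t\le Ce^{-ck^2}$. Between $0$ and $t$ there are at most $\ell_0$ runs and $\ell_0$ exceptional times. Hence $v_0\le C\exp(-c\,\omega^{\ell_0}k^2)$. Summing over the pieces and decreasing $c$ completes the proof.
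\end{proof}

\section{Proofs of Theorem \ref{thm:sharp} and Theorem \ref{thm:flow}}\label{sec:sharp}

In this section $\slo>0$. We may assume that $n$ is large, by increasing the constant in $Cn^{-10}$.

\subsection{The initial phase}

Put $p=\|PL\|$ and
\[
\cG=\{Z\in\M:\ \slo\le\sigma_r\le\sigma_1\le\shi,\ \ p\le n^{-1/2}\log n\}\subset\K.
\]
The inner product of a uniform unit vector of $\F^n$ with a fixed unit vector exceeds $t$ in modulus with probability at most $Ce^{-cnt^2}$. Applying this to the columns of $V_0$ and the first $r$ eigenvectors of $X$ gives $\Prob(Z_0\notin\cG)\le Cn^{-10}$.

The next lemma shows that the expansion accumulated by time $T_n-\mathcal O(1)$ almost cancels the factor $n^{\gamma r^2/2}$ of Theorem \ref{thm:init}.

\begin{lemma}\label{lem:phase}
There is a constant $C_0$ such that, for large $n$ and $k_0=\lfloor T_n-C_0\rfloor$, every trajectory starting in $\cG$ satisfies
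\[
\|Z_{k_0}\|\le C\beta^{k_0},\qquad \prod_{k<k_0}J(Z_k)\ge n^{\gamma r^2/2}e^{-CT_n}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Y}, $KM=\alpha P^\perp XV$, so $\|K\|\le\sqrt{d_1}\,p/\mu_r$. Therefore $p_+=\|L^*(V+K)\|\le(1+d_1/\mu_r)p$. At time $k$ we have $\mu_r\ge\beta^{k+1}\slo$, and so $p_k\le C^ke^{\lambda k^2/2}p_0$. Since $n=e^{\lambda T_n^2}$, for $k\le k_0$ this gives
\[
\log p_k\le CT_n-\tfrac\lambda2(T_n^2-k^2)\le\big(C-\tfrac\lambda2C_0\big)T_n .
\]
Choose $C_0$ so that $p_k\le\beta^{2T_n}$ for all $k\le k_0$.

By \eqref{eq:Y}, $\|Z_{k+1}\|\le\|Y_k\|\le\beta\|Z_k\|+Cp_k$. Thus $\|Z_k\|$ and $\|Y_k\|$ are at most $C\beta^k$ for $k\le k_0$, and so are all $\mu_i$ and $\nu_j$ at time $k$. From $Q^*Q=D-L^*PL$ we get $x_j\ge d_r/2$ for all $j$. By \eqref{eq:AB}, $\|B\|\le\sqrt2\,p/\sqrt{\mu_r}\le C\beta^{T_n}$, so $\|\cL\|\le\frac12$ and $\Delta\ge c$. Lemma \ref{lem:jac} now gives $J(Z_k)\ge c\,e^{\gamma r^2\lambda k}$. The product over $k<k_0$ is at least $\exp(\frac12\gamma r^2\lambda T_n^2-CT_n)$, as claimed.
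\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
For the upper bound, let $\cA=\cG\cap\cS_{k_0+\ell}$, so that $\Phi^{k_0}\cA\subset\cS_\ell$. Lemmas \ref{lem:phase} and \ref{lem:pull}(1) and Theorem \ref{thm:slow} give $\m(\cA)\le n^{-\gamma r^2/2}e^{CT_n-c\ell^2}$. By Theorem \ref{thm:init},
\[
\Prob(Z_0\in\cA)\le\delta/2+C\delta^{-\gamma r^2}e^{CT_n-c\ell^2}.
\]
This is at most $\delta$ for some $\ell\le C(\sqrt{T_n}+\sqrt{\log(1/\delta)})$. If $Z_0\in\cG\setminus\cA$, Lemma \ref{lem:step}(3) gives $k_\epsilon\le k_0+\ell+\lambda^{-1}\log\frac1\epsilon+C$.

For the lower bound, let $Z_0\in\cG$. For large $n$, Lemma \ref{lem:phase} gives $\rho_{k_0}>\frac12\|X\|_F$ and $\tr(X-Z_{k_0})\ge\frac12\tr X$. Hence $k_\epsilon>k_0$. For $k\ge k_0$, Lemma \ref{lem:step}(1) gives
\[
\sqrt{2r}\,\rho_k\ge\tr(X-Z_k)\ge\tfrac12\beta^{k-k_0}\tr X .
\]
Therefore $k_\epsilon\ge k_0+\lambda^{-1}\log\frac1\epsilon-C$.
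\end{proof}

\subsection{Proof of Theorem \ref{thm:flow}}

\begin{proof}
The flow is $\dot Z=X-Z-N$. In the coordinates of dynamical low-rank approximation \cite{KL}, $Z=FSF^*$ with $F^*F=I$ and
\begin{equation}\label{eq:dlra}
\dot F=P^\perp XFS^{-1},\qquad \dot S=F^*XF-S .
\end{equation}
Thus $S(t)\succeq e^{-t}S(0)$, and the flow exists for all $t\ge0$, as observed in \cite{HLZ2}. Also $\frac{d}{dt}\rho^2=-2g^2$, so $\K$ is invariant.

\emph{Upper bound.} Let $\mathrm{vol}$ be the volume of the Frobenius metric on $\M$. In the coordinates \eqref{eq:tangent}, $\|\xi\|_F^2=\|W\|_F^2+2\|HZ\|_F^2$, so $d\,\mathrm{vol}=c\prod_i\sigma_i^{\gamma r}\,d\m$. The derivative of $X-Z-N$ along $\xi$ has tangential part $-\xi+NH+H^*N$. The divergence of the vector field with respect to $\mathrm{vol}$ is therefore
\[
-\dim\M+\gamma\sum_{i,j}x_j/\sigma_i .
\]

Let $Z(0)\in\cG$, and let $R$ be the orthogonal projector onto $\ker X$. Since $\dot Z\preceq X-Z$, we have $\sigma_r\|RP\|^2\le\|RZR\|\le\shi e^{-t}$. Both $\|RP\|$ and $\|P^\perp(I-R)\|$ equal the sine of the largest principal angle between $\Col(Z)$ and $\Col(X)$, so $x_r\le d_1\|RP\|^2$. It follows that $x_r/\sigma_r\ge c\,x_r^2e^t$.

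Suppose that $\rho(t)>d_r/2$. Since $\int g^2\le C$, \eqref{eq:xr} shows that $x_r\ge2\eta_0$ on $[0,t]$ outside a set of length at most $C$. The integral of the divergence over $[0,t]$ is then at least $ce^t-Ct-C$. By Liouville's formula, and because $\m\le C\,\mathrm{vol}$ on $\cG$,
\[
\m\{Z(0)\in\cG:\rho(t)>d_r/2\}\le C\exp(Ct-ce^t)\,\mathrm{vol}(\K).
\]
Take $t=\log\log n+C_1$ with a large constant $C_1$, and apply Theorem \ref{thm:init} with $\delta=n^{-10}$. We obtain $\rho(t)\le d_r/2$ with probability at least $1-Cn^{-10}$. Then $\dot\rho\le-\rho+\|N\|_F\le-\rho+\rho^2/d_r$ gives $\rho(t+\tau)\le d_re^{-\tau}$ for all $\tau\ge0$.

\emph{Lower bound.} Let $Z(0)\in\cG$ and define $t_0$ by $e^{t_0}=\slo\log n/(4d_1)$. By \eqref{eq:dlra} and Gr\"onwall's inequality, for $t\le t_0$,
\[
p(t)=\|L^*F\|\le p(0)\exp(d_1e^t/\slo)\le n^{-1/4}\log n.
\]
Hence $\|Z(t_0)\|\le\shi e^{-t_0}+n^{-1/2}\log^2n$, which tends to $0$. So $t_\epsilon>t_0$ for large $n$. Finally, $\frac d{dt}\tr(X-Z)\ge-\tr(X-Z)$ gives $\rho(t)\ge ce^{-(t-t_0)}$ for $t\ge t_0$.
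\end{proof}

\subsection{Comparison of Theorem \ref{thm:sharp} and Theorem \ref{thm:flow}}

For every fixed $\alpha$, the ratio $\alpha k_{1/2}/t_{1/2}$ tends to infinity in probability as $n\to\infty$. Thus no constant stepsize follows the flow uniformly in $n$. Lemma \ref{lem:phase} shows the reason: the iterates shrink to size $Ce^{-\sqrt{\lambda\log n}}$, far below the stepsize. At that scale the flow amplifies the correlation with $X$ at a rate of order $1/\sigma_r$ per unit time, while one discrete step gains only a factor of order $1/\sigma_r$.

\section{Conclusion and future work}\label{sec:concl}

We have shown that randomly initialized Riemannian gradient descent solves \eqref{eq:prob} almost surely, for every rank, every spectrum and every stepsize in $(0,1)$, with no assumption on the trajectory. The cost of the random start is of order $\sqrt{\log n}$ for the algorithm and $\log\log n$ for the flow, and we have found the leading constant in both cases.

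Several questions remain. The constants in Theorems \ref{thm:main} and \ref{thm:sharp} come from compactness and from semialgebraic geometry, so their dependence on $r$, $D$ and $\alpha$ is not explicit. We do not know whether the error $(\log n)^{1/4}$ can be replaced by a constant. Our proofs also use positive semidefiniteness and the population loss. Rectangular matrices, retractions that leave the positive semidefinite cone, and finite-sample losses are not covered.

\begin{thebibliography}{99}\small
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{CCFM} Y. Chen, Y. Chi, J. Fan and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Math. Program.} 176, 2019.
\bibitem{DK} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.
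\bibitem{HLZ} T. Y. Hou, Z. Li and Z. Zhang. Fast global convergence for low-rank matrix recovery via Riemannian gradient descent with random initialization. arXiv:2012.15467.
\bibitem{HLZ2} T. Y. Hou, Z. Li and Z. Zhang. Asymptotic escape of spurious critical points on the low-rank matrix manifold. arXiv:2107.09207.
\bibitem{Jia} X. Jia, H. Wang, J. Peng, X. Feng and D. Meng. Preconditioning matters: fast global convergence of non-convex matrix factorization via scaled gradient descent. \emph{NeurIPS}, 2023.
\bibitem{KL} O. Koch and C. Lubich. Dynamical low-rank approximation. \emph{SIAM J. Matrix Anal. Appl.} 29, 2007.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406.
\bibitem{LKB} E. Levin, J. Kileel and N. Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. arXiv:2107.03877.
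\bibitem{LZMH} B. Li, L. Zhang, A. Mokhtari and N. He. On the crucial role of initialization for matrix factorization. \emph{ICLR}, 2025.
\bibitem{SU} R. Schneider and A. Uschmajew. Convergence results for projected line-search methods on varieties of low-rank matrices via {\L}ojasiewicz inequality. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{Van} B. Vandereycken. Low-rank matrix completion by Riemannian optimization. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{WCCL} K. Wei, J.-F. Cai, T. F. Chan and S. Leung. Guarantees of Riemannian optimization for low rank matrix recovery. \emph{SIAM J. Matrix Anal. Appl.} 37, 2016.
\bibitem{WZLH} Y. Wei, L. Zhang, B. Li and N. He. Direction--magnitude decomposition for low-rank matrix optimization: faster convergence and saddle-to-saddle dynamics. arXiv:2606.31390.
\bibitem{Won} R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific J. Math.} 159, 1993.
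\end{thebibliography}

\appendix

\section{Manifold setting and optimization algorithm}\label{app:setting}

\noindent\textbf{The retraction.} In any dimension, the matrix $Y$ of \eqref{eq:Y} is positive definite as a form on $\Col(Z)$ and vanishes as a form on $\ker Z$. So it has exactly $r$ positive eigenvalues, and its positive part lies in $\M_r$. The positive part is the unique nearest point of the positive semidefinite cone, hence also of $\M_r$. Thus $\Phi(Z)$ is the positive part of
\[
Y=\beta Z+\alpha(PX+XP-PXP).
\]
This formula shows that $\Phi$ is semialgebraic and commutes with isometric embeddings of the pair $(Z,X)$. It is real analytic, because the $r$ largest eigenvalues of $Y$ are separated from the others.

\medskip
\noindent\textbf{The measure $\m$.} The manifold $\M$ is connected. Each tangent vector at $Z$ has a unique expression
\begin{equation}\label{eq:tangent}
\xi=W+HZ+ZH^*,\qquad W=W^*=PWP,\quad H=P^\perp HP,
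\end{equation}
and the derivative of $P$ along $\xi$ is $H+H^*$. Up to a constant, $\m$ is the volume of the metric $\|W\|_F^2+\|H\|_F^2$. In the chart
\begin{equation}\label{eq:chart}
Z=FSF^*,\quad F=\binom TI(I+T^*T)^{-1/2},\qquad\text{it is}\quad d\m=c\,\det(I+T^*T)^{-\gamma r}\,dT\,dS .
\end{equation}
After a permutation of coordinates, every $Z\in\K$ lies in such a chart with $|T_{ij}|<2$ and $0\prec S\prec CI$. To see this, choose a maximal $r\times r$ minor of a basis of $\Col(Z)$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
1) Since $PYP\succeq\beta Z$, interlacing gives $\mu_i\ge\beta\sigma_i$. Since $-Y\preceq\alpha N$ and $\|Y-Z\|\le\alpha g$, Weyl's inequalities give $\nu_j\le\alpha\min(x_j,g)$. Hence $\tr Z_+=\tr Y+\sum_j\nu_j\le\beta\tr Z+\alpha\tr X$.

2) The projection onto the positive semidefinite cone is nonexpansive and fixes $Z$ and $X$. So $\|Z_+-Z\|_F\le\|Y-Z\|_F=\alpha g$, and
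\[
\rho_+^2\le\|Y-X\|_F^2=\beta^2g^2+\|N\|_F^2\le\rho^2-\alpha g^2 .
\]

3) With the pseudoinverse $X^\dagger$ we have $N=P^\perp(X-Z)X^\dagger(X-Z)P^\perp$, so $\|N\|_F\le\rho^2/d_r$. As $Y-X=\beta(Z-X)-\alpha N$, we get $\rho_+\le\beta\rho+\alpha\rho^2/d_r$. If $\rho_0\le d_r/2$, this first gives $\rho_t\le(1-\frac\alpha2)^td_r/2$, and then $\rho_\ell\le\beta^\ell\rho_0\prod_t(1+\frac{\alpha\rho_t}{\beta d_r})\le e^{1/\beta}\beta^\ell\rho_0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:loj}}
\begin{proof}
Let $w\in\ker Z$ be a unit eigenvector of $N$ with eigenvalue $x$. Then $w^*Xw=x$, and $(X-xI)w=P(X-Z)w$ has norm at most $g$. Let $d'<d''$ be consecutive distinct eigenvalues of $X$, including $0$, with $x\in[d',d'']$. Testing $(X-d'I)(X-d''I)\succeq0$ on $w$ gives Temple's inequality $(x-d')(d''-x)\le g^2$. So each $x_j$ is within $Cg^2$ of the spectrum of $X$. Since $\rho^2=g^2+\sum_jx_j^2$, we can take for $\mathcal V$ the set of sums of $r$ squared eigenvalues of $X$, with repetitions allowed.

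Consider the times with $h<g_k\le2h$. The corresponding values $\rho_k^2$ lie within $Ch^2$ of $\mathcal V$. By Lemma \ref{lem:step}(2), any two of them differ by at least $\alpha h^2$. So there are at most $C$ such times. Since $g\le C$ on $\K$, summing over dyadic $h$ gives the count. The $i$-th largest of any collection of the $g_k$ is therefore at most $Ce^{-ci}$, which gives the bound on products.
\end{proof}

\subsection{Proof of Lemma \ref{lem:frame}}
\begin{proof}
1) This is the $\pi/4$ bound familiar from \cite{DK}, and we give a direct proof. Since $P^\perp YP^\perp=0$, we have $(P-P^\perp)Y+Y(P-P^\perp)=2PYP$. So $\Theta=V^*V-K^*K$ solves
\begin{equation}\label{eq:lyap}
\Theta M+M\Theta=2V^*(\beta Z+\alpha X)V\succeq0 .
\end{equation}
Thus $\Theta=\int_0^\infty e^{-tM}(\Theta M+M\Theta)e^{-tM}dt\succeq0$. Together with $V^*V+K^*K=I$, this proves 1).

2) The diagonal of \eqref{eq:lyap} reads $\beta\|Z^{1/2}u_i\|^2+\alpha\mu_i\|a_i\|^2=\mu_i\Theta_{ii}\le\mu_i$. Next, $Y\preceq Z_+$ gives
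\begin{equation}\label{eq:compress}
\beta Z+\alpha PLL^*P=PYP\preceq VMV^* .
\end{equation}
Substituting $PL=VM^{1/2}B^*$ yields $\alpha B^*B\preceq I$. Finally $KM=P^\perp YU=\alpha QL^*V=\alpha QAM^{1/2}$.

3) The matrix $L-UM^{1/2}B^*$ is annihilated by $P$, so it equals $Q-KM^{1/2}B^*=Q\Gamma$. Hence $Q_+=(I-UU^*)Q\Gamma$. For $z\in\ker Z$ we have $\|U^*z\|^2=\|K^*z\|^2\le\frac12\|z\|^2$, and the two inequalities follow.

4) Put $w=UM^{-1/2}B^*y$. Then $\Gamma y=y-\alpha L^*Pw$, $\ PLy=PYw$ and $w^*Yw=\|B^*y\|^2$. Using $PY+YP=Y+PYP$, we obtain
\[
\|y\|^2-\|\Gamma y\|^2=\alpha\,w^*(PY+YP)w-\alpha^2w^*PXPw=\alpha\,w^*Yw+\alpha\beta\,w^*Zw .
\]
So $\Gamma$ is a contraction, and the singular values of $Q_+=(I-UU^*)Q\Gamma$ are at most those of $Q$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:limit}}
\begin{proof}
Pass to a subsequence along which $Z,P,U,M,A,B$ converge, and mark limits by a bar. Since $\|Z-PX\|_F\le g$, we have $\bar Z=\bar PX$. This matrix is Hermitian, so $\bar P$ commutes with $X$. Therefore $\bar PL=L\Pi$ for an orthogonal projector $\Pi$ commuting with $D$. Parts 1) and 2) follow, using Lemma \ref{lem:step}(2) and $\bar Q^*\bar Q=(I-\Pi)D$.

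For $i\le s$, the vector $\bar u_i$ is an eigenvector of $\bar Z$ with eigenvalue $\bar\mu_i>0$. So $\bar P\bar u_i=\bar u_i$ and $X\bar u_i=\bar\mu_i\bar u_i$. Hence $\bar K_i=0$, and the vectors $\bar a_i=L^*\bar u_i/\sqrt{\bar\mu_i}$ are orthonormal and lie in $\Col(\Pi)$. Lemma \ref{lem:frame}(3) gives $L^*u_i=\sqrt{\mu_i}\,b_i+\Gamma^*Q^*K_i$, so $\bar b_i=\bar a_i$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:decay}}
\begin{proof}
Otherwise there are an index $j$ and a sequence in $\K$ with $g,g_+\to0$, $x_j\le d_r/2$ and $x_j^+>(1-o(1))\beta x_j$. Apply Lemma \ref{lem:limit} to $Z$ and to $Z_+$. The projector $\Pi$ is the same for both, and $x_j\to0$.

The preimage of $\cY_j$ under $\Gamma$ has dimension at least $j$. By the min-max principle it contains a unit vector $y$ with
\[
x_j^+\le\|Q_+y\|^2\le\|Q\Gamma y\|^2\le x_j\|\Gamma y\|^2 .
\]
So $1-\|\Gamma y\|^2\le\alpha+o(1)$. Also $Q_+y\to0$, which gives $(I-\Pi)y\to0$ and $\sum_{i\le s}|b_i^*y|^2\to1$. Lemma \ref{lem:frame}(4) now forces
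\[
b_i^*y\to0\ \ (i>s)\qquad\text{and}\qquad \sum_{i=1}^r(b_i^*y)\frac{Z^{1/2}u_i}{\sqrt{\mu_i}}\to0 .
\]
In the last sum, the terms with $i>s$ tend to zero by Lemma \ref{lem:frame}(2). For $i\le s$, the vectors $Z^{1/2}u_i/\sqrt{\mu_i}$ tend to the orthonormal vectors $\bar u_i$. So the norm of the sum tends to $1$, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:jac}}
\begin{proof}
Each factor is at least $1$ by Lemma \ref{lem:step}(1). Let $\dot Y$ be the derivative of $Y$ along the tangent vector \eqref{eq:tangent}. Its blocks are
\[
P\dot YP=\beta W,\qquad P^\perp\dot YP=\beta HZ+\alpha NH,\qquad P^\perp\dot YP^\perp=\alpha(HXP^\perp+P^\perp XH^*).
\]
The image of the tangent vector under $d\Phi$ has coordinates $(W_+,H_+)$, where $W_+=P_+\dot YP_+$ and $H_+Y-YH_+=P_+^\perp\dot YP_+$. In an eigenbasis of $Y$, solving the last equation divides the entries by $\mu_i+\nu_j$. Thus
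\[
J\cdot\prod_{i,j}(\mu_i+\nu_j)^\gamma=\big|\det\big((W,H)\mapsto(U^*\dot YU,\ P_+^\perp\dot YU)\big)\big| .
\]

We have $P^\perp\dot YU=K(U^*\dot YU)+P^\perp(P_+^\perp\dot YU)$, and $P^\perp$ is a contraction. So replacing the second component by $P^\perp\dot YU$ does not increase the absolute value of the determinant. The new component does not involve $W$, and the map $W\mapsto\beta V^*WV$ has singular values at least $\beta/2$. Therefore
\[
J\cdot\prod_{i,j}(\mu_i+\nu_j)^\gamma\ge c\,\big|\det(H\mapsto P^\perp\dot YU)\big| .
\]

Put $G=HV$ and $\Xi=HL=GM^{1/2}B^*$. The map $H\mapsto G$ has singular values at least $1/\sqrt2$. Multiplying $PYU=VM$ by $H$ gives $\beta HZV+\alpha HXK=GM-\alpha HXV$. Hence
\begin{align*}
P^\perp\dot YU&=\beta HZV+\alpha NHV+\alpha HXK+\alpha P^\perp XH^*K\\
&=(GM+\alpha NG)-\alpha\big(\Xi AM^{1/2}-Q\,\Xi^*K\big).
\end{align*}
Write this as $\mathcal D(G)-\mathcal T(\mathcal E(G))$, with $\mathcal D(G)=GM+\alpha NG$ and $\mathcal E(G)=\Xi$. Then $\det\mathcal D=\prod_{i,j}(\mu_i+\alpha x_j)^\gamma$, and Sylvester's identity gives
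\[
\det(\mathcal D-\mathcal T\mathcal E)=\det\mathcal D\cdot\det(I-\mathcal E\mathcal D^{-1}\mathcal T).
\]
The operator $\mathcal D^{-1}$ multiplies the $i$-th column by $(\mu_iI+\alpha N)^{-1}$, so $\mathcal E\mathcal D^{-1}\mathcal T=\cL$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:nondeg}}
\begin{proof}
For quantities that already carry a subscript, we write the time as a superscript. Let $\Lambda\ge1/\eta$ be an integer, with $\eta$ from Lemma \ref{lem:decay}. Call the time $k$ \emph{$\Lambda$-separated} if $g_k,g_{k+1}\le1/\Lambda$ and, for all $i,j$ with $x_j^k\le d_r/2$, the two ratios
\[
x_j^k/\sigma_i^k\qquad\text{and}\qquad x_j^{k+1}/\sigma_i^{k+1}
\]
are both less than $1/\Lambda$ or both greater than $\Lambda$.

\medskip
\noindent\textbf{Step 1: Few times are not separated.} In this step, ``bounded'' means bounded in terms of $\Lambda$, uniformly over trajectories in $\K$. By Lemma \ref{lem:loj}, the condition on $g_k,g_{k+1}$ fails at a bounded number of times. The other times form a bounded number of intervals. Fix one interval and a pair $(i,j)$. Once $x_j\le d_r/2$, this remains true, and each further step in the interval multiplies $x_j/\sigma_i$ by at most $1-\eta$, by Lemmas \ref{lem:step}(1) and \ref{lem:decay}. So the ratio passes through $[1/\Lambda,\Lambda]$ in a bounded number of steps. Hence only a bounded number of times are not $\Lambda$-separated.

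It is therefore enough to find one $\Lambda$ such that $\Delta(Z_k)\ge1/\Lambda$ whenever the times $k-\Lambda,\dots,k$ are all $\Lambda$-separated.

\medskip
\noindent\textbf{Step 2: Passing to a limit.} Suppose that no such $\Lambda$ exists. After shifting time, we obtain for each large $\Lambda$ a trajectory in $\K$ for which the times $-\Lambda,\dots,0$ are $\Lambda$-separated and $\Delta(Z_0)<1/\Lambda$. Let $\Lambda\to\infty$ along a diagonal subsequence, so that at each fixed time $k\le1$ all the bounded matrices and the subspaces $\cY_j^k$ converge. Bars denote limits, and $u\ll v$ means $u/v\to0$.

Lemma \ref{lem:limit} applies at each time $k\le1$. The projector $\Pi$ and its rank $s$ do not depend on $k$, since $Z_{k+1}-Z_k\to0$. By separation, after passing to a further subsequence, for each $i>s$ there is $m(i)\in\{0,\dots,s\}$ such that for all $k\le1$,
\begin{equation}\label{eq:sep}
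x_j^k\ll\sigma_i^k\quad(j\le m(i)),\qquad\qquad \sigma_i^k\ll x_j^k\quad(j>m(i)).
\end{equation}
The number $m(i)$ is nonincreasing in $i$. For $k\le0$, \eqref{eq:sep} also holds with $\mu_i^k$ in place of $\sigma_i^k$, because $\beta\sigma_i^k\le\mu_i^k=\sigma_i^{k+1}$ and $x_j^{k+1}\le x_j^k$.

For $i>s$, let $E_i^k$ be the limit of $\cY^k_{m(i)}$. Then $\Col(\Pi)\supset E_{s+1}^k\supset\dots\supset E_r^k$. By \eqref{eq:sep}, if $k\le0$, $y\to\bar y$ and $\|Q_ky\|^2=\mathcal O(\mu_i^k)$, then $\bar y\in E_i^k$. By Lemma \ref{lem:frame}(2), this applies to $y=a_i^k$. By Lemma \ref{lem:frame}(3), it applies to $y=\Gamma_ky'$ for unit vectors $y'\in\cY_{m(i)}^{k+1}$. Using also Lemma \ref{lem:limit}(3), we obtain for $k\le0$ and $i>s$
\begin{equation}\label{eq:flags}
\bar a_i^k\in E_i^k,\qquad \bar\Gamma_kE_i^{k+1}\subset E_i^k,\qquad \bar\Gamma_k=I-\alpha\Pi-\alpha\sum_{l>s}\bar a_l^k(\bar b_l^k)^* .
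\end{equation}
In Steps 3 and 4 we prove the following claim by induction on $i=s+1,\dots,r$:
\begin{equation}\label{eq:claim}
E_i^k=E_i\ \text{ does not depend on $k\le1$},\qquad\text{and}\qquad \bar b_i^k\perp E_i\ \text{ for all }k\le0 .
\end{equation}

\noindent\textbf{Step 3: The subspace does not move.} Assume \eqref{eq:claim} for all indices $l$ with $s<l<i$. Let $k\le0$ and $y\in E_i^{k+1}$. Then $\Pi y=y$. For $s<l<i$ we have $y\in E_l$, hence $\bar b_l^k\perp y$. By \eqref{eq:flags},
\[
\beta y=\bar\Gamma_ky+\alpha\sum_{l\ge i}\bar a_l^k(\bar b_l^k)^*y\ \in\ E_i^k .
\]
The spaces $E_i^{k+1}$ and $E_i^k$ both have dimension $m(i)$, so they are equal.

\medskip
\noindent\textbf{Step 4: Orthogonality.} We may assume $m=m(i)\ge1$. Fix an integer $\ell\ge1$. Choose $\theta>0$, depending on $\Lambda$, with $x_m^{-\ell}\ll\theta\ll\sigma_i^{-\ell}$, and put $\theta_k=2^k\theta$. Since $x_m^+\le x_m$ and $\sigma_i^+\ge\beta\sigma_i$, we have $x_m^k\ll\theta\ll\sigma_i^k$ for $-\ell\le k\le1$. Define
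\[
\phi_k=\max_{y\in\cY_m^k,\ \|y\|=1}y^*L^*(Z_k+\theta_kI)^{-1}Ly,\qquad
q_k(y)=\sum_{l=1}^r\frac{\mu_l^k}{\mu_l^k+\theta_{k+1}}\,|(b_l^k)^*y|^2 ,
\]
and let $\psi(t)=t/(\beta+\alpha t)$. This function is continuous and increasing on $[0,\infty]$.

Let $-\ell\le k\le0$. Matrices without a time index are taken at time $k$. For a unit vector $y\in\cY_m^k$, put $z=PLy=VM^{1/2}B^*y$. Then $q_k(y)=z^*[V(M+\theta_{k+1}I)V^*]^{-1}z$, with the inverse taken on $\Col(Z)$. By \eqref{eq:compress} and $VV^*\succeq\frac12P$,
\[
V(M+\theta_{k+1}I)V^*\succeq\beta(Z+\theta_kP)+\alpha zz^* .
\]
Moreover $z^*(Z+\theta_kI)^{-1}z\le\phi_k$, because $P$ commutes with $Z$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:q}
q_k(y)\le\psi(\phi_k)\qquad\text{for all unit vectors }y\in\cY_m^k .
\end{equation}
Next let $y$ be a unit vector of $\cY_m^{k+1}$. By Lemma \ref{lem:frame}(3), $Ly=UM^{1/2}B^*y+Q\Gamma y$ with $\|Q\Gamma y\|^2\le2x_m^{k+1}\ll\theta$. Therefore
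\[
\|(Z_{k+1}+\theta_{k+1}I)^{-1/2}Ly\|\le q_k(y)^{1/2}+o(1).
\]
The quadratic form $q_k$ has norm at most $1/\alpha$, and $\cY_m^{k+1}$ and $\cY_m^k$ have the same limit by Step 3. So \eqref{eq:q} yields
\[
\phi_{k+1}\le\psi(\phi_k)+o(1).
\]

Since $1/\psi(t)=\alpha+\beta/t$, the $j$-th iterate of $\psi$ is at most $1/(1-\beta^j)$. Iterating from time $-\ell$, we see that the right side of \eqref{eq:q} is at most $1/(1-\beta^{k+\ell+1})+o(1)$. On the left side, the weights with $l\le i$ tend to $1$. For a unit vector $y\in E_i\subset\Col(\Pi)$, the terms with $l\le s$ sum to $1$ in the limit. Hence
\[
1+|(\bar b_i^k)^*y|^2\le\frac1{1-\beta^{k+\ell+1}} .
\]
Letting $\ell\to\infty$ with $k$ fixed gives $\bar b_i^k\perp E_i$. This completes the induction.

\medskip
\noindent\textbf{Step 5: The limit operator is invertible.} Consider \eqref{eq:L} at time $0$. The terms containing $\Xi^*$ tend to zero. For $i\le s$ this holds because $K_i\to0$, and for $i>s$ it follows from \eqref{eq:mixed} and \eqref{eq:sep}. Write $\Xi$ in an eigenbasis of $N$ on $\ker Z$, and pass to a subsequence on which $\mu_i/(\mu_i+\alpha x_j)\to t_{ij}\in[0,1]$. The limit of $I-\cL$ multiplies the $j$-th row of $\Xi$ on the right by
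\[
R_j=I-\alpha\sum_{i=1}^rt_{ij}\,\bar a_i\bar b_i^{\,*}.
\]

If $j>s$, then $t_{ij}=0$ for $i>s$. Lemma \ref{lem:limit}(3) gives $\|I-R_j\|\le\alpha<1$, so $R_j$ is invertible.

If $j\le s$, then $t_{ij}=1$ for $i\le s$. Suppose that $R_jy=0$. All the $\bar a_i$ lie in $\Col(\Pi)$, so $y$ does too, and
\[
\beta y=\alpha\sum_{i>s}t_{ij}\,\bar a_i\,\bar b_i^{\,*}y .
\]
Thus $y\in E_{s+1}$, and the term $i=s+1$ vanishes by \eqref{eq:claim}. Then $y\in E_{s+2}$, and the next term vanishes. Continuing in this way removes every term, so $y=0$.

All the $R_j$ are therefore invertible, which contradicts $\Delta(Z_0)\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pull}}
\begin{proof}
1) A point with $J>0$ is isolated in its fiber under $\Phi$. By Lemma \ref{lem:sa}(2), each fiber contains at most $C$ such points. So $\Phi^\ell$ is at most $C^\ell$-to-one on $\cA$, and the area formula gives the bound.

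2) The function $J^2$ is real analytic on the connected manifold $\M$. It is positive at $X$, where $d\Phi=\beta I$. So $\{J=0\}$ has empty interior. Let $\mathcal U$ be one of the finitely many bounded open chart domains of Appendix \ref{app:setting}. The set $\mathcal Z=\partial\mathcal U\cup\{z\in\mathcal U:J(z)=0\}$ is compact and semialgebraic, with empty interior. For small $t>0$, the function
\[
t\mapsto\min\{J(z):z\in\mathcal U,\ \dist(z,\mathcal Z)\ge t\}
\]
is semialgebraic, and it is positive by compactness. By Lemma \ref{lem:sa}(3), it is at least $t^q$ for small $t$, where $q\ge1$ can be taken the same for all the charts. Lemma \ref{lem:sa}(4) and \eqref{eq:chart} then give $\m(\K\cap\{J<h\})\le Ch^{1/q}$ for small $h$, hence for all $h>0$. Together with 1), this yields $\m(\cA)\le Ch^{1/q}+Ch^{-1}\m(\Phi\cA)$. Optimizing over $h$ proves the claim with $\omega=1/(q+1)$.
\end{proof}

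\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[Semialgebraic geometry]\label{lem:sa}
\leavevmode
\begin{enumerate}
\item Sets and maps defined by first-order formulas from semialgebraic data are semialgebraic. This includes images, preimages, derivatives and minima over semialgebraic families.
\item The fibers of a semialgebraic map have a uniformly bounded number of connected components.
\item A positive semialgebraic function on $(0,t_0)$ is at least $t^q$ for some $q\ge1$ and all small $t$.
\item If $\mathcal Z\subset\R^d$ is bounded and semialgebraic with empty interior, then its $t$-neighborhood has volume at most $C(\mathcal Z)\,t$ for $t\in(0,1]$.
\end{enumerate}
\end{lemma}

Part 1) is the Tarski--Seidenberg theorem, part 2) follows from Hardt's triviality theorem, and part 3) is the polynomial growth of semialgebraic functions \cite[Sections 2.2, 9.3 and 2.6]{BCR}. In part 4), $\mathcal Z$ lies in the zero set of a nonzero polynomial, and the bound follows from the tube estimate of Wongkew \cite{Won}.

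\end{document}
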